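# The limits of data diameters in tree-based regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression trees whose hyperplane splits are learned from the data. Kpotufe and Dasgupta [KD12] bound the risk of a tree with $N$ cells, built from $n$ points, by roughly $N/n$ plus the average squared diameter of the data in its cells. Their bound is free of the ambient dimension, but its proof needs split directions that are independent of the sample. We show that the bound itself fails for learned directions. For $n$ a power of two, there is a set of doubling dimension less than 3 in $\mathbb R^{4n+1}$ on which, with probability $1/2$, the median-split PCA tree shrinks the average data diameter geometrically while all its prunings have constant risk.

We then determine what is recovered when each threshold is drawn from a window whose length is $w$ times the cell's data diameter. Suppose the inputs have dimension $d>2$, in a covering sense implied by doubling dimension $d$, and the tree is grown in polylogarithmically many rounds. For arbitrary directions, even ones that depend on the labels, the bound holds in expectation with $N/n$ replaced by $w^{-1}(N/n)^{1/2+1/d}$, up to logarithmic factors. For integer $d\ge3$ and $w\le 2^{-1-d/2}$, we give examples showing that this term, and the resulting rates for trees with optimal diameter decrease, are tight up to such factors.

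*Keywords:* nonparametric regression, doubling dimension, data-dependent partitions, lower bounds

## 1. Introduction

Suppose a tree divides a training sample into small, tight groups. Will a new point from the same distribution be sent to a group that is close to it, and large enough to average over? In a fixed dimension $D$, uniform convergence answers this question once the sample is large. The situation is less clear when $D$ is comparable to the sample size and only the *intrinsic* dimension of the data is small.

### 1.1. Data diameters

Kpotufe and Dasgupta [KD12] gave a positive answer for random projection (RP) trees. Their central estimate (Lemma 16 there) says that the regressor $f_{n,\mathcal A}$ on a tree partition $\mathcal A$ satisfies, up to logarithms and a lower-order term,

$$\|f_{n,\mathcal A}-f\|^2\ \lesssim\ \frac{|\mathcal A|}{n}+\Delta_n^2(\mathcal A).\tag{1}$$

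Here $\Delta_n^2(\mathcal A)$ is the average squared diameter of the *data* in a cell. Consequently, if data diameters are halved every $k$ levels, the risk is about $n^{-2/(2+k)}$, whatever the value of $D$.

They suggest that this approach should accommodate richer ways of splitting. The obvious candidates learn their directions from the data. The PCA tree is one example, and its known guarantees of adaptivity are statements about data diameters [VKD09, MMW12].

Our first result is that (1) is false for the PCA tree. In our example, half of the distribution is routed to a cell that holds two training points.

### 1.2. Noisy thresholds

An RP tree has a second source of randomness: it perturbs its thresholds. In [KD12] this serves to shrink diameters. We show that it also makes the tree generalize, however the directions are chosen, and we find how well.

If thresholds are spread over a window of relative width $w$, and the inputs have dimension $d>2$, then the first term of (1) becomes

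$$\frac1w\left(\frac{|\mathcal A|}{n}\right)^{1/2+1/d}.$$

We prove upper and lower bounds of this order. For trees whose data diameters shrink at the best possible rate, $k=d$, they have two consequences, both up to logarithmic factors.

1. With cell averages and a small constant $w$, the worst-case rate is $n^{-2(d+2)/(d(d+6))}$. This is slower than the minimax rate $n^{-2/(2+d)}$.
2. If the splits ignore the labels, and predictions back off from underpopulated cells, the minimax rate is restored once $w\gtrsim n^{-1/d}$. With less noise there are trees on which no choice of leaf values attains it.

### 1.3. Related work

The closest work is [KD12] and its precursor [Kpo09], which build on the RP trees of [DF08]. We borrow their device of intersecting cells with balls. General analyses of data-dependent partitions [Nob96, BPS25] use shatter coefficients or VC dimension, which for unrestricted hyperplanes grow with $D$.

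Bounds free of $D$ are known for trees with large margins [BCSW00]. A noisy threshold gives most points some margin, but this argument loses a power. With the usual margin bounds and constant $w$, it leads to $(|\mathcal A|/n)^{1/3}$. For a single noisy split, the gap between true and empirical masses is controlled by a max-sliced Wasserstein distance, for which Boedihardjo [Boe24] proved dimension-free bounds of order $n^{-1/2}$. We need to handle whole trees, whose later directions react to earlier thresholds, and to reach an exponent above $1/2$.

That added noise protects adaptive analyses is a theme of [DFH+15, RZ16]. Our upper bound uses the paired-sample information framework of [SZ20], and descriptions at several precisions in the spirit of [AAV18]. The step that gives the sharp exponent applies Shearer's inequality for relative entropy (see [GLSS15]) to the points that fall near a threshold. Our covering lemma adapts the sup-norm covers of [Zha02]; its exponent is familiar from the entropy of convex hulls [Car97].

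The examples exploit two known high-dimensional effects: principal component scores shrink out of sample [LZW10], and a learned direction can pile the training data onto two values [AM10]. We show that these effects persist at constant doubling dimension, and we measure their cost for trees.

## 2. Detailed overview of results

Throughout, $\log$ is to base two. The letters $C,c$ denote positive absolute constants, and $C_d,c_d$ denote constants that depend only on $d$.

### 2.1. Intrinsic dimension

**Definition 1.** *A set $\mathcal X\subset\mathbb R^D$ has* dimension at most $d$ *if, for all $0<\rho\le R$, every subset of $\mathcal X$ of diameter at most $R$ can be covered by at most $(2R/\rho)^d$ balls of radius $\rho$.*

Every set of doubling dimension $d$ has this property [KD12, Lemmas 6 and 7], so our upper bounds apply in the setting of that paper. Our exponents are sharp for Definition 1. The set that shows this has doubling dimension $d$ as a metric space in its own right, and at most $2d$ when balls may be centered anywhere in $\mathbb R^D$.

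### 2.2. Statistical setup

We observe $n\ge2$ independent copies $(X_i,Y_i)$ of $(X,Y)$, and write $\mathbf X$ for the sample of inputs. The law $\mu$ of $X$ is supported on a set $\mathcal X\subset\mathbb R^D$ of diameter at most 1, and $\mu_n$ is its empirical version. The response lies in a Euclidean ball of diameter 1. The regression function $f(x)=\mathbb E[Y\mid X=x]$ is $\lambda$-Lipschitz, and the excess risk of $g$ is $\|g-f\|^2=\int\|g(x)-f(x)\|^2\mu(dx)$.

The *data diameter* $\Delta_n(A)$ of a cell $A$ is the diameter of $A\cap\mathbf X$. For a partition $\mathcal A$, put

$$\Delta_n^2(\mathcal A)=\sum_{A\in\mathcal A}\mu_n(A)\Delta_n^2(A).$$

The regressor $f_{n,\mathcal A}$ predicts the average label in each cell. Its error at any point is at most 1.

### 2.3. Limitations of median splits

The *PCA tree* projects the data in a cell onto the top eigenvector of their covariance matrix, and splits at the median. For an even number of points, the median is the midpoint of the two middle values.

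**Theorem 2.** *Let $n\ge2$ be a power of two. There is a distribution with $\lambda\le1$, whose input space $\mathcal X\subset\mathbb R^{4n+1}$ has doubling dimension less than 3, such that with probability at least $1/2$ both of the following hold.*

*(a) For every $l\le\log n$, the partition $\mathcal A_l$ at depth $l$ of the PCA tree has $\Delta_n^2(\mathcal A_l)\le2^{1-l}$.*

*(b) Every partition $\mathcal A$ obtained by pruning the tree has $\|f_{n,\mathcal A}-f\|^2\ge1/72$.*

Halfway down this tree, (1) would predict a risk of about $n^{-1/2}$.

### 2.4. Building a noisy tree

A noisy tree has a *width* $w\in(0,1]$, a number of rounds $h\ge1$, and a leaf budget $N\ge1$. All other choices are left to an arbitrary *rule*.

> **Procedure** `noisyTree`$(w,h,N)$
>
> Start with the single cell $\mathbb R^D$. For $j=1,\dots,h$:
>
> 1. The rule selects some current cells $A$ with $\Delta_n(A)>0$. For each, it names a unit vector $v$, an offset $s$, and a length $W\ge w\Delta_n(A)$.
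> 2. Variables $U_{j,A}$, uniform on $(0,1)$, are drawn. The proposed children of $A$ are $\{x\in A: v^\top x\le s+WU_{j,A}\}$ on the left and the rest of $A$ on the right.
> 3. The rule carries out any of the proposed splits, provided that every cell contains data and there are at most $N$ leaves.

Formally, $U_j$ is a vector with one entry for each possible address of a cell in the tree. Its entries may be dependent; for instance, they may all be equal. The vectors $U_1,\dots,U_h$, the sample, and any private randomness of the rule are mutually independent. Each decision is a measurable function of the sample, the private randomness, and the $U_j$ drawn so far. A rule is *unsupervised* if it does not use the labels.

### 2.5. Main results

For $d>2$, define

$$\beta=\frac12+\frac1d,\qquad r=\left\lceil\frac{1}{1-\beta}\right\rceil,\qquad \Lambda=(2h\log n)^r,\qquad \varepsilon=\frac{n^{-\beta}}{w}.$$

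If $d\ge3$ then $r\le6$. The factor $\Lambda$ is polylogarithmic in $n$ whenever $h$ is.

**Theorem 3.** *Suppose $\mathcal X$ has dimension at most $d$, where $d>2$. For every rule, the partition $\mathcal A$ produced by* `noisyTree`$(w,h,N)$ *satisfies*

$$\mathbb E\|f_{n,\mathcal A}-f\|^2\le16\lambda^2\,\mathbb E\Delta_n^2(\mathcal A)+\frac{C\Lambda}{w}\left(\frac Nn\right)^{\beta}.$$

As in [KD12], rates of convergence are expressed through the speed at which diameters shrink.

**Definition 4.** *Given a tree $T$, let $T^i$ be obtained by deleting all splits of cells whose data diameter is at most $2^{-i}$, and let $\mathcal A^i$ be its set of leaves. We say $T$ has* decrease rate $k$ *if, whenever $2^{ki}\le n$, the partition $\mathcal A^i$ has at most $2\cdot2^{ki}$ cells, each of data diameter at most $2^{-i}$.*

We also consider a *back-off regressor* $g_n$. Let $i_*=\lfloor(\log n)/(2+k)\rfloor$ and $m_*=n2^{-ki_*}$. To predict at $x$, take the largest $i\le i_*$ for which the cell of $\mathcal A^i$ containing $x$ has at least $m_*$ data points, and average the labels in that cell.

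**Theorem 5.** *Suppose $\mathcal X$ has dimension at most $d$, where $d>2$, and $\lambda\le1$. Suppose a noisy tree has decrease rate $k\ge d$ with probability at least $1-\delta$.*

*(a) For an index $i$ depending only on $n,d,k,w,h$,*
$$\mathbb E\|f_{n,\mathcal A^i}-f\|^2\le C(\Lambda\varepsilon)^{2/(2+\beta k)}+\delta.$$

*(b) If the rule is unsupervised, then*
$$\mathbb E\|g_n-f\|^2\le C_d\left(n^{-2/(2+k)}+(\Lambda\varepsilon)^{2/(\beta k)}\right)+\delta.$$

When $k=d$, the two exponents of $\Lambda\varepsilon$ are $4/(d+6)$ and $4/(d+2)$, and $n^{-2/(2+d)}$ is the minimax rate [Sto82]. The next theorem matches both exponents, as well as the second term of Theorem 3.

**Theorem 6.** *Let $d\ge3$ be an integer, let $0<w\le2^{-1-d/2}$, and let $n\ge n_0(d)$. There is a finite set $\mathcal X\subset\mathbb R^D$ of diameter 1 and dimension at most $d$, with $D\le2^{d+3}n$, that has the following property. With $\mu$ uniform on $\mathcal X$, each statement below holds for some distribution of labels and some unsupervised noisy tree of width $w$ with $h\le\log n+d+3$ rounds.*

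*(a) For any prescribed $N$ with $2^{d+1}\le N\le n$: the tree has at most $N$ leaves, $f\equiv0$, and*
$$\mathbb E\|f_{n,\mathcal A}-f\|^2\ge c_d\min\{1,\ w^{-1}(N/n)^\beta\}.$$

*(b) The tree always has decrease rate $d$, $\lambda\le1$, and*
$$\mathbb E\min_i\|f_{n,\mathcal A^i}-f\|^2\ge c\min\{1,\ \varepsilon^{4/(d+6)}\}.$$

*(c) The tree always has decrease rate $d$, $\lambda\le1$, and for every sample, every function $g$ that is constant on each leaf satisfies*
$$\|g-f\|^2\ge c\min\{1,\ \varepsilon^{4/(d+2)}\}.$$

Part (b) covers every method of choosing among the $\mathcal A^i$, including cross-validation. Part (c) covers every method of fitting the leaves, including the use of a second sample. Since

$$\varepsilon^{4/(d+2)}=n^{-2/(2+d)}\left(n^{-1/d}/w\right)^{4/(d+2)},$$

the minimax rate is guaranteed in Theorem 5(b), for $k=d$ and $\delta=0$, when $w\ge\Lambda n^{-1/d}$. It can fail when $w=o(n^{-1/d})$.

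Section 3 proves Theorem 3, and Section 4 deduces Theorem 5. Theorems 6 and 2 are proved in Sections 5 and 6, which can be read independently of the upper bounds.

## 3. Risk bound for noisy trees

### 3.1. Decomposing the excess risk

For each node $A$ of a tree $T$, let $B_A$ be the closed ball of radius $\Delta_n(A)$ around the first data point in $A$. A point $x\in\mathcal X$ is *stray* if $x\in A\setminus B_A$ for some node $A$. No data point is stray.

For a leaf $A$, let $A^\circ$ be the set of non-stray points of $A\cap\mathcal X$. These sets, together with the set of all stray points, form a partition $\mathcal A'$ of $\mathcal X$. Write $\xi_i=Y_i-f(X_i)$, and let $\bar\xi_A$ be the average of $\xi_i$ over the data in $A$. Define

$$\operatorname{exc}(T)=\sum_{A'\in\mathcal A'}\big(\mu(A')-2\mu_n(A')\big)_+,\qquad \operatorname{var}(T)=\sum_{A\in\mathcal A}\mu_n(A)\|\bar\xi_A\|^2.$$

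Both quantities are at most 1.

**Lemma 7** (Decomposition). *For every sample,*
$$\|f_{n,\mathcal A}-f\|^2\le16\lambda^2\Delta_n^2(\mathcal A)+4\operatorname{var}(T)+\operatorname{exc}(T).$$

*Proof.* A point of $A^\circ$ is within $2\Delta_n(A)$ of all the data in $A$. The squared error there is thus at most $2\|\bar\xi_A\|^2+8\lambda^2\Delta_n^2(A)$. Now use $\mu(A')\le2\mu_n(A')+(\mu(A')-2\mu_n(A'))_+$. Charge the first part at the rate just found, noting that it vanishes for the stray set, and charge the second part at rate 1. □

### 3.2. Describing a split approximately

Let $[t]$ denote the number $t$ clipped to $[0,1]$. A proposed split sends $x$ to the left exactly when

$$\phi_A(x):=\big[(v^\top x-s)/W\big]\le U_{j,A}.$$

**Lemma 8** (Covering). *Let $\mathcal X$ have dimension at most $d$, and let $Z\subset\mathcal X$ consist of at most $2n$ points in a ball of radius $R>0$. Consider all functions $z\mapsto[(v^\top z-s)/W]$ on $Z$ with $\|v\|=1$, $s\in\mathbb R$ and $W\ge wR$. For $0<\gamma\le1$, they can be approximated uniformly to within $\gamma$ by a family of at most $e^{H(\gamma)}$ functions, where*
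$$H(\gamma)=C(w\gamma)^{-1/\beta}\ln\frac{2n}{w\gamma}.$$

*Proof.* Translate and rescale so that the ball is the unit ball. The functions take the form $[b+u^\top z/w]$ with $\|u\|\le1$. Because of the clipping we may assume $-1/w\le b\le1+1/w$.

Put $\tau=w\gamma/3$ and $\rho=4\tau^{2/(d+2)}$. Cover $Z$ by at most $(4/\rho)^d=\tau^{-1/\beta}$ balls of radius $\rho$, and let $P$ be the orthogonal projection onto the span of their centers. Each $z^\perp=z-Pz$ has norm at most $\rho$, and

$$u^\top z=(Pu)^\top z+u^\top z^\perp.$$

Round $Pu$ to a $\tau$-net of the unit ball of the span. This leaves at most $(3/\tau)^{\tau^{-1/\beta}}$ possibilities.

For the second term, start from $u'=0$. While some $z\in Z$ has $|(u-u')^\top z^\perp|>\tau$, add $\pm(\tau/\rho^2)z^\perp$ to $u'$, using the sign of that inner product. Each step reduces $\|u-u'\|^2$ by at least $\tau^2/\rho^2$. The process therefore stops within $\rho^2/\tau^2=16\tau^{-1/\beta}$ steps, and has at most $(4n+1)^{16\tau^{-1/\beta}}$ outcomes.

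Finally round $b$ to within $\gamma/3$, using at most $3/\tau+1$ values. The total error is at most $2\tau/w+\gamma/3=\gamma$. Multiply the three counts to finish. □

### 3.3. Information about a random subset

A precise description of a split can reveal a great deal about the sample. However, that precision is needed only for points near the threshold, and the rule commits to its direction before it knows which points these will be. Part (b) of the next lemma quantifies the gain.

Let $\sigma=(\sigma_1,\dots,\sigma_n)$ have a product law $Q$. If $M$ is a random variable and $I\subset\{1,\dots,n\}$ is determined by $M$, put

$$\mathcal K(M,I)=\mathbb E\,\mathrm{KL}\big(P_{\sigma_I\mid M}\,\|\,Q_I\big),$$

where $\mathrm{KL}$ is relative entropy in nats.

**Lemma 9** (Information).

*(a) If, given $M$, the variable $M'$ takes at most $e^b$ values, then $\mathcal K((M,M'),I)\le\mathcal K(M,I)+b$.*

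*(b) Let $U$ be independent of $(\sigma,M)$, and let $I'\subset I$ be determined by $(M,U)$. If $\Pr(i\in I'\mid M)\le p$ for all $i$, then $\mathcal K((M,U),I')\le p\,\mathcal K(M,I)$.*

*(c) If $M$ determines a bounded function $g_M$ of $\sigma_I$ with $\int e^{g_M}dQ_I\le e^b$, then $\mathbb E\,g_M(\sigma_I)\le\mathcal K(M,I)+b$.*

*Proof.* In (a), the increase is the conditional mutual information between $\sigma_I$ and $M'$ given $M$, which is at most $b$. Part (c) is the variational inequality $\int g\,dP\le\mathrm{KL}(P\|Q)+\ln\int e^g\,dQ$, applied given $M$.

For (b), fix $M$ and let $P$ be the conditional law of $\sigma$. Further conditioning on $U$ does not change it. For $i\in I$, let $\kappa_i\ge0$ be the expected relative entropy, with respect to $Q_i$, of $\sigma_i$ given the earlier coordinates in $I$. The chain rule gives $\mathrm{KL}(P_I\|Q_I)=\sum_{i\in I}\kappa_i$. By convexity, conditioning on fewer coordinates can only reduce each term. Hence $\mathrm{KL}(P_{I'}\|Q_{I'})\le\sum_{i\in I'}\kappa_i$. Average over $U$, and then over $M$. □

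### 3.4. Bounding the excess mass and the variance

**Lemma 10.** *Under the hypotheses of Theorem 3, let $\theta=w^{-1}(N/n)^\beta$. Then*
$$\mathbb E\operatorname{exc}(T)+\mathbb E\operatorname{var}(T)\le C\Lambda\theta.$$

*Proof.* We may assume $\theta<1$. Note that $\theta\ge w\theta\ge1/n$ and that

$$N\le Nw^{-1/\beta}=n\theta^{1/\beta}\le n\theta.\tag{2}$$

*Step 1: a paired sample.* Draw $2n$ independent points $Z_{i,0},Z_{i,1}$ from $\mu$, and $n$ fair bits $b_i$. Set $X_i=Z_{i,b_i}$, draw $Y_i$ given $X_i$, and call $Z_{i,1-b_i}$ a *ghost*. We distinguish the $2n$ points by their indices, even if some coincide.

For a set $F$ of these points containing $m$ sample points, define

$$\Xi(F)=\#\{\text{ghosts in }F\}-2m,\qquad \Gamma(F)=\frac1m\Big\|\sum_{i:\,X_i\in F}\xi_i\Big\|^2,$$

with $\Gamma(F)=0$ if $m=0$. Both are at most $|F|$. Over disjoint unions, $\Xi$ is additive, and $\Gamma$ is subadditive by the Cauchy–Schwarz inequality. We apply them to regions of $\mathcal X$ by taking the points in the region.

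Let $G$ be the union of the cells of $\mathcal A'$ on which $\mu>2\mu_n$. The ghosts are independent of the sample and the tree, so

$$n\,\mathbb E\operatorname{exc}(T)=\mathbb E\,\Xi(G),\qquad n\operatorname{var}(T)=\sum_{A\in\mathcal A}\Gamma(A^\circ).\tag{3}$$

From now on, condition on the $2n$ points. The variables $\sigma_i=(b_i,Y_i)$ then have a product law $Q$.

*Step 2: patterns.* Let $\gamma_l=2^{-l}\theta^{1-\beta}$ for $0\le l\le L$, where $L$ is the largest index with $\gamma_L\ge\theta$. Then $L\le\log n$, $\gamma_L<2\theta$, and $\gamma_0^r\le\theta$.

Each possible ball $B_A$ is specified by three of the $2n$ points. For each such ball of positive radius and each $l$, fix a family as in Lemma 8 for the points in the ball. Whenever a cell $A$ is selected, let $\phi_{A,l}$ be the first member of this family that is within $\gamma_l$ of $\phi_A$ on those points.

The *state* of a point $z$ at time $j$ refers to the tree at the start of round $j$. It is "stray" if $z$ is stray in that tree, and otherwise it is the address of the cell $A$ containing $z$. If $z$ is stray, or $A$ is not selected, put $\ell_j(z)=0$. Otherwise put

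$$\ell_j(z)=\min\{l\le L:\ |\phi_{A,l}(z)-U_{j,A}|>\gamma_l\},$$

with $\min\emptyset=\infty$. When this minimum is a finite $l$, comparing $\phi_{A,l}(z)$ with $U_{j,A}$ gives the correct side of the split.

Call $(\ell_1(z),\dots,\ell_h(z))$ the *pattern* of $z$. A pattern is *regular* if its entries are finite and fewer than $r$ of them are nonzero. There are at most $(1+hL)^{r-1}\le(2h\log n)^{r-1}$ regular patterns.

Given everything that precedes the draw of $U_j$, we have $\ell_j(z)\ne0$ with probability at most $2\gamma_0$, and $\ell_j(z)=\infty$ with probability at most $2\gamma_L$. So the expected number of points with irregular patterns is at most

$$2n\left(2h\gamma_L+\binom hr(2\gamma_0)^r\right)\le C\Lambda n\theta.\tag{4}$$

*Step 3: a message for each pattern.* Fix a regular pattern $(l_1,\dots,l_h)$. Let $S_j$ be the set of points whose patterns begin with $l_1,\dots,l_j$. Let $I_j$ be the set of $i$ such that at least one of $Z_{i,0},Z_{i,1}$ lies in $S_j$. In particular $S_0$ contains all the points.

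The *outline* at time $j$ lists which splits of round $j-1$ were carried out, the balls $B_A$ of the current cells, and which of these cells are selected in round $j$. Given the earlier outlines, it takes at most $(4(2n)^3)^N$ values.

Starting from an empty message $M_0$, form $M_j$ from $M_{j-1}$ by appending, in order:

1. the outline at time $j$, and the functions $\phi_{A,l}$ for all selected $A$ and all $l\le l_j$;
2. the vector $U_j$.

We claim that $M_j$ determines $S_j$, and that together with the next outline it determines the state at time $j+1$ of every point in $S_j$. This is clear for $j=0$. For the inductive step, the state at time $j$ of each $z\in S_{j-1}$ is known. The new items then determine whether $\ell_j(z)=l_j$ and, if so, the side to which any proposed split sends $z$. The next outline says whether that split took place and whether $z$ lies in the ball of its new cell. This proves the claim.

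By Lemma 8, (2) and a geometric sum, the first item takes at most $e^{K_j}$ values, where

$$K_j=N\ln(32n^3)+N\sum_{l\le l_j}H(\gamma_l)\le Cn\,(\theta/\gamma_{l_j})^{1/\beta}\log n.$$

The vector $U_j$ is independent of $\sigma$ and the preceding message, taken jointly. If $l_j\ge1$, a point of $S_{j-1}$ belongs to $S_j$ only if its cell $A$ is selected and $|\phi_{A,l_j-1}(z)-U_{j,A}|\le2\gamma_{l_j}$. Given the preceding message, this has probability at most $4\gamma_{l_j}$. Thus Lemma 9(a,b) gives

$$\mathcal K(M_j,I_j)\le p_j\big(\mathcal K(M_{j-1},I_{j-1})+K_j\big),$$

where $p_j=1$ if $l_j=0$, and $p_j=\min\{1,8\gamma_{l_j}\}$ otherwise.

In both cases $p_jK_j\le Cn\theta\log n$. In the first case this is because $(\theta/\gamma_0)^{1/\beta}=\theta$. In the second it is because $\gamma(\theta/\gamma)^{1/\beta}\le\theta$ for all $\gamma\ge\theta$.

To complete the message $M$, append the outline at time $h+1$ and at most $N+1$ bits saying which cells of $\mathcal A'$ make up $G$. Summing over the rounds and using (2),

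$$\mathcal K(M,I_h)\le Chn\theta\log n.\tag{5}$$

*Step 4: the contribution of a pattern.* The message $M$ determines the sets $G\cap S_h$ and $A^\circ\cap S_h$. On subsets of $S_h$, both $\Xi$ and $\Gamma$ are functions of $\sigma_{I_h}$.

Fix a set $F$ of points. Under $Q$, the pairs contribute independently to $\Xi(F)$. A pair contributes $0$ if it misses $F$, contributes $-1$ if it lies in $F$, and otherwise contributes $1$ or $-2$ with equal probability. Since $e^{1/3}+e^{-2/3}<2$, we have $\int e^{\Xi(F)/3}dQ\le1$. Lemma 9(c) yields

$$\mathbb E\,\Xi(G\cap S_h)\le3\mathcal K(M,I_h).\tag{6}$$

Next fix at most $N$ disjoint sets $F_1,F_2,\dots$. Under $Q$, given the bits $b_i$, the variables $\Gamma(F_t)$ are independent. A sum of $m$ of the $\xi_i$ has expected norm at most $\sqrt m$, and changing one label changes that norm by at most 1. McDiarmid's inequality therefore gives $\Pr(\Gamma(F_t)>2+y)\le e^{-y}$ for $y\ge0$, as in [KD12, Lemma 10]. Hence each $e^{\Gamma(F_t)/2}$ has conditional mean at most $2e\le e^2$. Lemma 9(c) yields

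$$\mathbb E\sum_{A\in\mathcal A}\Gamma(A^\circ\cap S_h)\le2\mathcal K(M,I_h)+4N.\tag{7}$$

Finally, split the sets in (3) according to pattern. The irregular points contribute at most their number, which is bounded by (4). Each regular pattern contributes at most $Chn\theta\log n$, by (2) and (5)–(7). The total is at most $C\Lambda n\theta$. □

Theorem 3 follows from Lemmas 7 and 10.

## 4. Risk in terms of the decrease rate

We now prove Theorem 5. Let $\mathcal E$ be the event that the tree has decrease rate $k$. Its complement contributes at most $\delta$ to either risk.

For $2^{ki}\le n$, consider the rule that simulates the given one and builds only $T^i$. Let it stop as soon as a round would take the number of leaves above $2\cdot2^{ki}$. This is a valid rule, and on $\mathcal E$ its output is $T^i$. Lemma 10 gives

$$\mathbb E\big[(\operatorname{exc}(T^i)+\operatorname{var}(T^i))\mathbf 1_{\mathcal E}\big]\le C\min\{1,\ \Lambda\varepsilon\,2^{\beta ki}\}.\tag{8}$$

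### 4.1. Risk bound for cell averages

We may assume $\Lambda\varepsilon\le1$. Take

$$i=\left\lfloor\frac{\log(1/(\Lambda\varepsilon))}{2+\beta k}\right\rfloor.$$

Then $2^{ki}\le\varepsilon^{-1/\beta}\le n$. By Lemma 7 and (8), the expected risk of $f_{n,\mathcal A^i}$ is at most $16\cdot4^{-i}+C\Lambda\varepsilon2^{\beta ki}+\delta$. This proves part (a). □

### 4.2. Risk bound for the back-off regressor

Condition on $\mathbf X$ and the tree, and suppose $\mathcal E$ holds. Since the rule is unsupervised, the $\xi_i$ remain independent with mean zero. The variance of $g_n(x)$ is thus at most $1/m_*\le n^{-2/(2+k)}$.

For $1\le i\le i_*$, let $O_i$ consist of the points that are stray in $T^i$, or whose cell in $\mathcal A^i$ has fewer than $m_*$ data points. If $x\notin O_i$, all the data used to predict at $x$ lie within $2\cdot2^{-i}$ of it. Consider the largest such $i$, and use the trivial bound if there is none. It follows that the squared bias at $x$ is at most

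$$4\cdot4^{-i_*}+16\sum_{i=1}^{i_*}4^{-i}\,\mathbf 1(x\in O_i).$$

The set $O_i$ is a union of cells of $(\mathcal A^i)'$, and $\mu_n(O_i)\le|\mathcal A^i|m_*/n\le2\cdot2^{k(i-i_*)}$. Therefore $\mu(O_i)\le4\cdot2^{k(i-i_*)}+\operatorname{exc}(T^i)$. By (8), the expected integrated squared bias on $\mathcal E$ is at most

$$C4^{-i_*}\sum_{i=0}^{i_*}2^{(k-2)(i-i_*)}+C\sum_{i\ge1}4^{-i}\min\{1,\Lambda\varepsilon2^{\beta ki}\}.$$

The first term is at most $C_d\,n^{-2/(2+k)}$, because $k\ge d>2$. In the second, $\beta k\ge1+d/2>2$. Its summands thus decay geometrically on both sides of the point where $\Lambda\varepsilon2^{\beta ki}=1$, and their total is at most $C_d(\Lambda\varepsilon)^{2/(\beta k)}$. This proves part (b). □

## 5. Lower bounds for noisy trees

In this section $d\ge3$ is an integer and $w\le2^{-1-d/2}=2^{-\beta d}$. The variables $U_{j,A}$ are all independent. Every proposed split that leaves data on both sides is carried out.

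### 5.1. The input space

Let $K$ be the least integer with $2^{dK}\ge4n$, so that $2^{dK}<2^{d+2}n$. For $\omega\in\{0,1\}^{dK}$, let $\omega(j)$ be its prefix of length $dj$. Take an orthonormal vector $e_u$ for each such prefix $u$, $1\le j\le K$, and define

$$x_\omega=\sum_{j=1}^Ka_je_{\omega(j)},\qquad a_j^2=\tfrac32\,4^{-j}\ \ (j<K),\qquad a_K^2=2\cdot4^{-K}.$$

Let $\mathcal X$ be the set of these points. The number of coordinates is at most $2\cdot2^{dK}\le2^{d+3}n$.

An *$i$-block* is the set of points with a given prefix of length $di$. If two distinct points share an $i$-block but not an $(i+1)$-block, their squared distance is $2\sum_{j>i}a_j^2=4^{-i}$. Hence a subset of diameter at most $R$ lies in a block of diameter at most $R$. That block is a union of at most $2^{dj}$ blocks of diameter at most $2^{-j}R$. Taking $j=\lceil\log(R/\rho)\rceil$ verifies Definition 1. Taking $j=1$ and $j=2$ gives the bounds on doubling dimension stated in Section 2.1.

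All our splits have one form. Let $E$ be a nonempty set of prefixes of length $dj$, and let $A$ be a cell with $0<\Delta_n(A)\le2^{-i}$. To *aim at $E$ at scale $i$* is to choose

$$v=|E|^{-1/2}\sum_{u\in E}e_u,\qquad s=0,\qquad W=w2^{-i}.$$

**Lemma 11** (Aiming). *If $|E|\le2^{d(j-i)}$, then with probability at least $\min\{1,2^{-\beta d(j-i)}/w\}$ the proposed split* succeeds*, meaning that it sends to the right exactly those points of $A\cap\mathcal X$ whose prefix is in $E$. Otherwise it sends them all to the left.*

*Proof.* The projection $v^\top x_\omega$ is zero unless $\omega(j)\in E$. In that case it equals
$$a_j|E|^{-1/2}\ge2^{-j}2^{-d(j-i)/2}=2^{-i}2^{-\beta d(j-i)}.$$
The threshold is uniform on $(0,w2^{-i})$. □

The *plain round for bit $t$* applies to cells whose data agree in their first $t-1$ bits. Let $i=\lceil t/d\rceil-1$. In each cell of positive data diameter, aim at scale $i$ at the prefixes of length $d(i+1)$ that begin with the common $t-1$ bits followed by a 1. Since $w\le2^{-\beta d}$, this always succeeds.

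After the plain rounds for bits $1,\dots,di$, the data are grouped exactly by $i$-blocks, and no $i$-block has been cut. So the plain rounds alone give decrease rate $d$.

For $0\le J<K$, let $f_J(x_\omega)=\pm2^{-J}/4$, with the sign given by bit $dJ+1$ of $\omega$. Points with different signs are at least $2^{-J}$ apart, so $f_J$ is 1-Lipschitz. Labels take the values $\pm1/2$, with mean either $f_J$ or zero.

### 5.2. Splits that isolate one label

Fix $J$ with $m:=n2^{-dJ}\ge4$; in particular $J<K$. Each $J$-block has $2^{d(K-J)}\ge4m$ points. Call a $J$-block *eligible* if:

- it receives between 2 and $2m$ sample points;
- the first of them occurs only once in the sample;
- the first two lie in different $(J+1)$-blocks.

Run the plain rounds for bits $1,\dots,dJ$, and then one extra round. In the cell of each eligible block, aim at scale $J$ at the set consisting of the block's unsampled strings and its first sampled string. Afterwards continue with the remaining plain rounds.

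There are $dK+1\le\log n+d+3$ rounds. The extra round adds at most $2^{dJ}$ leaves, and affects $\mathcal A^i$ only for $i>J$. The decrease rate is therefore still $d$.

**Lemma 12** (Isolation). *Each $J$-block is eligible with probability at least $1/10$. Given the sample, the extra splits succeed independently, each with probability at least*
$$p=\min\{1,2^{-\beta d(K-J)}/w\}.$$
*If $S$ of them succeed, then $\|f_{n,\mathcal A^i}-f\|^2\ge S2^{-dJ}/32$ for all $i>J$, both for $f=f_J$ and for $f\equiv0$.*

*Proof.* The number of sample points in a block is binomial with mean $m$. It exceeds $2m$ with probability at most $1/2$. It is less than 2 with probability at most $(1+y)e^{-y}<1/5$, where $y=(n-1)2^{-dJ}\ge3$. Given a count in $[2,2m]$, the other two conditions fail with probabilities at most $1/2$ and $2^{-d}\le1/8$. The block is thus eligible with probability at least $\frac3{10}\cdot\frac38>\frac1{10}$.

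The second claim is Lemma 11.

A successful split creates a leaf that holds one sample point and at least half of its block. The parent has data diameter $2^{-J}$, so this leaf belongs to every $\mathcal A^i$ with $i>J$. It has mass at least $2^{-dJ}/2$, and its prediction is $\pm1/2$, whereas $|f|\le1/4$. □

*Proof of Theorem 6(a).* Let $J$ be the largest integer with $2\cdot2^{d(J+1)}\le N$. Then $J\ge0$, $m\ge4$, and $2^{d(K-J)}\le2^{3d+3}n/N$. Take $f\equiv0$ and the rule that builds $T^{J+1}$, which has at most $N$ leaves. By Lemma 12, its expected risk is at least $p/320\ge c_d\min\{1,w^{-1}(N/n)^\beta\}$. □

*Proof of Theorem 6(b).* Let $J\ge0$ be the least integer with $2^{-\beta d(K-J)}\ge w4^{-J}$. Then $p\ge4^{-J}$. If $J\ge1$, minimality gives

$$2^{(J-1)(\beta d+2)}<w2^{\beta dK}\le2^{\beta d+2}/\varepsilon.$$

Since $\beta d+2=(d+6)/2$, in all cases

$$4^{-J}\ge\tfrac1{16}\min\{1,\varepsilon^{4/(d+6)}\}.\tag{9}$$

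As $\varepsilon\ge n^{-\beta}$, this implies $2^{dJ}\le4^dn^{(d+2)/(d+6)}$. So $m\ge4$ for $n\ge n_0(d)$.

Take $f=f_J$. For $i\le J$, the regressor $f_{n,\mathcal A^i}$ is constant on each $J$-block, and its risk is at least $4^{-J}/16$. Put $t=2^{dJ}4^{-J}\ge1$. With Lemma 12, we obtain

$$\min_i\|f_{n,\mathcal A^i}-f\|^2\ge2^{-dJ}\min\{S,t\}/32.$$

Suppose $q$ blocks are eligible. Then $S$ stochastically dominates a binomial variable $S'$ with parameters $q$ and $4^{-J}$. Its mean $\nu=q4^{-J}$ is at most $t$, and $\mathbb E S'^2\le\nu+\nu^2\le2t\nu$. The inequality $\min\{y,t\}\ge y-y^2/(4t)$ now gives $\mathbb E\min\{S',t\}\ge\nu/2$.

Since $\mathbb Eq\ge2^{dJ}/10$, the expected minimum risk is at least $4^{-J}/640$. Apply (9). □

### 5.3. Splits that memorize the sample

Our last rule divides the sample exactly as the plain rounds do. Its defect cannot be seen from the way it groups the training data.

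*Proof of Theorem 6(c).* Let $J\ge0$ be the least integer with $2^{-\beta d(K-J)}\ge w$. Then $J<K$. If $J\ge1$, minimality gives

$$4^J<4^{K+1}w^{4/(d+2)}\le64\,n^{2/d}w^{4/(d+2)}.$$

Hence $4^{-J}\ge\frac1{64}\min\{1,\varepsilon^{4/(d+2)}\}$ in all cases.

Run the plain rounds for bits $1,\dots,dJ$. For each later bit $t$, let $i=\lceil t/d\rceil-1\ge J$. In every cell whose data disagree on bit $t$, aim at scale $i$ at the *sampled* strings of the cell whose bit $t$ is 1.

There are at most $2^{d(K-i)}$ such strings, so by Lemma 11 and the choice of $J$ these splits always succeed. The data are thus divided bit by bit, and the decrease rate is $d$. Unsampled points go left at every one of the later splits. Therefore all unsampled points of a $J$-block end in the same leaf.

Take $f=f_J$, and pair each string with the one obtained by flipping bit $dJ+1$. At least $2^{dK}/2-n\ge2^{dK}/4$ pairs contain no sample point. The two points of such a pair share a leaf, so the squared errors of $g$ at them add up to at least $2(2^{-J}/4)^2$. It follows that $\|g-f\|^2\ge4^{-J}/32$. □

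## 6. A lower bound for the PCA tree

We now prove Theorem 2. Let $\eta=1/(32n)$. Take orthonormal vectors $e_0$ and $e_{b,k}$, for $b\in\{0,1\}$ and $1\le k\le2n$. Choose $b$ and $k$ uniformly, choose $s$ uniformly from $[\eta^k/2,\eta^k]$, and set

$$X=\tfrac b2e_0+s\,e_{b,k}.$$

We call $b$ the *type* of $X$. The label $Y\in\{0,1\}$ has mean $(1+b)/3$. The support $\mathcal X$ is a union of $4n$ segments, its diameter is at most 1, and $\lambda\le2/3$.

To bound the doubling dimension, take a ball $B$ of radius $R$ and fix a type. The points with $s\le R/2$ lie in one ball of radius $R/2$. Suppose $B$ contains points of segments $k<k'$, with parameters $s$ and $s'$. Then $s\le2R$, and so $s'\le2\eta s<R/2$. Thus at most one segment has points in $B$ with $s>R/2$, and two more balls cover its intersection with $B$. Six balls suffice in all, and $\log6<3$.

Call a point *fresh* if its segment contains no sample point. The fresh points of each type have mass at least $1/4$. Call a cell *mixed* if it holds data of both types.

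**Lemma 13** (Fresh points project inward). *Almost surely, the following holds in every mixed cell. Orient the principal unit direction $v$ so that $v_0:=v^\top e_0\ge0$. Then $v_0>0$, and the data in the cell have distinct projections. These are below $0$ for type 0 and above $v_0/2$ for type 1. Fresh points project to exactly $0$ or $v_0/2$.*

*Proof.* Let the cell hold $m$ points $X_i$, with parameters $(b_i,k_i,s_i)$ and mean $\bar X$. Let $q$ be the fraction of type 1. Then $|b_i-q|\ge1/n$ and $q(1-q)\ge1/(2n)$. The centered projections $\alpha_i=v^\top(X_i-\bar X)$ satisfy

$$|\alpha_i-v_0(b_i-q)/2|\le2\eta.$$

Let $\kappa$ be the top eigenvalue. Comparing $v$ with $e_0$,

$$\tfrac12\sqrt{q(1-q)}\le\sqrt\kappa\le\tfrac{v_0}2\sqrt{q(1-q)}+2\eta.$$

So $v_0\ge1-4\eta\sqrt{2n}\ge1/2$, and $|v_0(b_i-q)/2|\ge8\eta$. It follows that $\alpha_i$ is negative for type 0 and positive for type 1. Within a type, the magnitudes $|\alpha_i|$ differ by a factor of at most $5/3$.

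Since $\sum_i\alpha_i=0$, the eigenvector equation reads $m\kappa v=\sum_i\alpha_iX_i$. Therefore

$$v^\top e_{b,k}=\frac1{m\kappa}\sum_{i:\,(b_i,k_i)=(b,k)}\alpha_is_i.$$

This vanishes if the cell has no data on segment $(b,k)$. Otherwise it is negative for $b=0$ and positive for $b=1$. A point with parameters $(b,k,s)$ projects to $v_0b/2+s\,v^\top e_{b,k}$, which proves everything except distinctness.

On one segment, the $s_i$ are almost surely distinct. For data on two segments $k<k'$ of the same type, the quantity $|s\,v^\top e_{b,k}|$ for the second is at most $\frac{20}3n\eta^2<1$ times that for the first. So their projections differ as well. □

*Proof of Theorem 2.* With probability $1/2$, the number of sample points of type 0 is odd. Assume this.

Consider a cell that contains all fresh points and $m\ge4$ data points, where $m$ is a power of two and the number $m_0$ of type 0 is odd. The cell is mixed, and $m_0\ne m/2$. By Lemma 13, the median is below $0$ if $m_0>m/2$, and above $v_0/2$ if $m_0<m/2$. In either case one child holds data of a single type. The other holds all fresh points and $m/2$ data points, again with an odd number of type 0.

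By induction, each depth $l<\log n$ has exactly one mixed cell $A_l$. It satisfies $\mu_n(A_l)=2^{-l}$ and contains all fresh points. The last of these cells is split into two leaves with one data point each.

Every cell that is not mixed has data diameter at most $2\eta$. Hence $\Delta_n^2(\mathcal A_l)\le2^{-l}+4\eta^2\le2^{1-l}$, which is part (a).

Now take any pruning. If some $A_l$ is a leaf, it makes one prediction $y$ for the fresh points of both types. The risk is then at least

$$\tfrac14(y-\tfrac13)^2+\tfrac14(y-\tfrac23)^2\ge\tfrac1{72}.$$

Otherwise every fresh point falls in a leaf with a single label. The prediction there is 0 or 1, and the risk is at least $\frac12\cdot\frac19$. This proves part (b). □

## 7. Extensions

We have shown that, for learned directions, what data diameters guarantee depends on the noise in the thresholds. The perturbation in [KD12] has relative width of order $D^{-1/2}$, which suits a random direction. It is not enough for arbitrary directions. Padding the example of Section 5.3 with zero coordinates makes that width smaller than $n^{-\beta}$, and the risk is then constant.

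A set of dimension at most 2 has dimension at most $d$ for every $d>2$. On such sets Theorem 3 holds with any exponent $\beta$ in $(1/2,1)$, at the cost of a larger power in $\Lambda$. We do not know whether (1) itself holds there with only polylogarithmic loss. Nor have we tried to find the best power in $\Lambda$ when $d>2$.

Finally, the rules of Section 5 are designed to be bad. They limit what can be deduced from data diameters and threshold noise alone, but a particular rule may do better. By Theorem 2, the PCA tree can fail when there is no noise. It remains open how much noise it needs.
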